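\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\trg}{\operatorname{trg}}
\newcommand{\detg}{\operatorname{detg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tL}{\tilde\Lambda}
\newcommand{\I}{{\cal I}}
\newcommand{\C}{\mathbb C}
\begin{document}

\title{Sign and Order of the Efetov--Wegner Terms\\
in Magnetoconductance Correlation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the average product of the conductances of a chaotic cavity at
$n$ magnetic fields, for unitary symmetry and two ideal leads with $M/2$
channels each. In polar coordinates the graded integral for this average
consists of boundary terms $\I_1,\dots,\I_{n-1}$ and a volume term
$\I_n$. We prove that all these terms are non--negative at all fields.
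Let $t$ measure the squared field differences, and let
$m_k=\max(k^2-n,0)$. For distinct fields and $M\ge\max(n,2m_k)$, the term
$\I_k$ is asymptotic to a positive multiple of $t^{m_k}$ as $t\to0$. For
distinct fields, $n\ge2$ and $M<2n$, the volume term is at least of order
$t^{n(n-1)-(n-M/2)^2/2}$. For $n=M=2$ this bound, $t^{3/2}$, is the exact
order. For $n=2$ and $M\to\infty$ at fixed $t/M$, we obtain the share of
the boundary term in closed form.
\end{abstract}

\newpage

The supersymmetry method \cite{Efe83,VWZ} expresses correlation functions
of the conductance $g$ of a chaotic cavity as integrals over graded
matrices. In polar coordinates such an integral splits into a volume term
and boundary, or Efetov--Wegner, terms. Gossiaux, Pluha\v r and
Weidenm\"uller \cite{GPW}, hereafter GPW, carried out this splitting for
two magnetic fields, unitary symmetry, and ideal leads with $M$ channels
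in total. By computer algebra they found that the volume term is absent
from the orders $t^0$ and $t^1$, where $t$ is the scaled square of the
field difference. They suggested that such a dominance of boundary terms
is a general phenomenon.

Here we ask how far it extends. In the same setting we consider
$\overline{g^{(1)}\cdots g^{(n)}}$ at fields
$\sqrt t\,b_1,\dots,\sqrt t\,b_n$. There are then $n$ terms $\I_k(t)$,
the $k$th being an integral over $2k$ eigenvalues. The last one is the
volume term. With $m_k=\max(k^2-n,0)$, our results are as follows.

(i) The eigenvalue integrand of every $\I_k$ is non--negative. Omitting
terms therefore gives a lower bound for the correlation function, for
all $t$ and $M$.

(ii) For all $M$ we have $\I_k=O(t^{\min(m_k,(M+1)/2)})$. For distinct
$b_r$ and $M\ge\max(n,2m_k)$, the order $t^{m_k}$ is exact. In that range
the boundary terms supply the first $n(n-1)$ coefficients of the
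expansion in $t$, but not the next one.

(iii) For distinct $b_r$, $n\ge2$ and $M<2n$, the volume term is at least
of order $t^{n(n-1)-(n-M/2)^2/2}$, which is larger than $t^{n(n-1)}$.
Together with (ii), this fixes the order of the volume term of GPW for
every $M$: it is $t^{3/2}$ for $M=2$ and $t^2$ for $M\ge4$.

(iv) For $n=2$ and $M\to\infty$ at fixed $t/M$, the boundary term carries
the fraction $(\theta/\sinh\theta)^2$ of $\overline{g^{(1)}g^{(2)}}$,
where $\theta=\ln(1+8t/M)$.

Boundary terms for the two--point function go back to Efetov, Wegner and
Zirnbauer \cite{Efe83,VWZ,Zir86}. Zirnbauer \cite{Zir96} used polar
coordinates for arbitrary $n$, in a problem where the boundary terms do
not contribute. Kieburg \cite{Kie} found all boundary terms for Fourier
integrals of invariant functions of Hermitian supermatrices. Pluha\v r
and Weidenm\"uller \cite{PW} treated $n=2$ at large $t$ in other
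coordinates, which lead to a different splitting. We know of no earlier
result on the sign of the terms at finite $t$, or on their order for
$n>2$.

Our tools are the duality and the factorization formula of Berele, Regev
and Sergeev \cite{BR,Ser}, and Weingarten's formula \cite{CS}. The
special role of Young diagrams containing a rectangle in integrals over
unitary supergroups was noticed in Ref.~\cite{AMU}. The link to a
circular ensemble is an instance of the color--flavor transformation
\cite{Zir96}. Positivity is obtained by writing averages as sums of
squares, in the spirit of reflection positivity. The polar integration
formula is only an auxiliary step, and we claim no novelty for it.

Section \ref{s1} defines the correlation function, and Section \ref{s2}
evaluates the angular integrals. Positivity is proved in Section
\ref{s3}, the results for small $t$ in Section \ref{s4}, and the closed
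formula in Section \ref{s5}. Section \ref{s6} is a summary. Two
calculations are deferred to the Appendices.

\section{Formulation of the Problem}
\label{s1}

Throughout, $M\ge2$ is even, $t\ge0$, and $b_1,\dots,b_n$ are real.
Constants $c,C>0$ may depend on $n$, $M$ and the $b_r$.

\subsection{The Graded Integral}

Let $V=\C^{n|n}$ and $B=\diag(b_1,\dots,b_n|b_1,\dots,b_n)$. Let
$\kappa_r$ be diagonal, with entry $1/2$ in the $r$th bosonic place,
$-1/2$ in the $r$th fermionic place, and zero elsewhere. Thus
$\trg\kappa_r=1$. We put $K=\kappa_1\otimes\dots\otimes\kappa_n$.
Permutations act on tensor powers with the usual graded signs.

The integration variables are graded matrices $Z,\tZ$ on $V$. Their
anticommuting entries are independent, while $\tZ_{bb}=Z_{bb}^\dagger$,
$\tZ_{ff}=-Z_{ff}^\dagger$ and $\|Z_{bb}\|<1$. The channel factor, the
coupling term and the source term are
\begin{align}
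D&=\detg(1-Z\tZ),\nonumber\\
E&=\trg\bigl((1-Z\tZ)^{-1}[B,Z]\,(1-\tZ Z)^{-1}[\tZ,B]\bigr),\label{DER}\\
R&=\sum_{J\subset\{1,\dots,n\}}
\trg\bigl(K\,Z^{\otimes n}\,\Gamma_JK\Gamma_J\,\tZ^{\otimes n}\bigr).
\nonumber
\end{align}
Here $\Gamma_J=\sum_\sigma(M/2)^{{\rm cycles}(\sigma)}\sigma$, summed
over the $\sigma\in S_n$ that preserve $J$. The ordinary part of $E$ is
non--negative. We define
\begin{equation}
\I(t)=\lim_{\delta\downarrow0}\int dZ\,d\tZ\;D^M R\,e^{-2tE}\,
e^{-\delta\trg[Z\tZ+(1-Z\tZ)^{-1}]} .
\label{I}
\end{equation}
The measure is flat and gives $e^{-\trg Z\tZ}$ the integral one over all
$Z$. The last factor in (\ref{I}) is an invariant cutoff.

To compare with GPW, put $L=\diag(1,-1)$, ${\bf B}=\diag(B,B)$ and
\begin{equation}
Q=2P-1,\qquad P=\binom{1}{\tZ}(1-Z\tZ)^{-1}\,(1,\,-Z).
\end{equation}
Then $\trg(Q{\bf B})^2=4E$ and $\detg(1+QL)=1/D$. The off--diagonal
blocks of $(1+QL)^{-1}$ are $-Z/2$ and $-\tZ/2$, and the invariant
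measure is flat in $Z$ \cite{Zir96}. For $n=2$ and $b=(1,-1)$,
Eq.~(\ref{I}) is therefore their integral for
$\overline{g^{(1)}g^{(2)}}$.

\subsection{The Stub Model}

We shall identify $\I(t)$ for every $n$ with an ensemble average, using
the stub model \cite{BB,BCH}. Let $N$ be even, and let $U$ be Haar
distributed in $\mathrm U(M+N)$. Let half of the numbers
$\phi_1,\dots,\phi_N$ equal $2\sqrt{t/N}$, and the other half
$-2\sqrt{t/N}$. With $\Theta_r=\diag(e^{i\phi_jb_r})$, the matrices
\begin{equation}
S^{(r)}=U_{11}+U_{12}\Theta_r(1-U_{22}\Theta_r)^{-1}U_{21}
\label{stub}
\end{equation}
are unitary of dimension $M$. As in GPW, $g^{(r)}$ is the sum of
$|S^{(r)}_{ac}|^2$ over all ordered pairs of channels in different leads.
In particular $0\le g^{(r)}\le M$.

\section{Polar Coordinates}
\label{s2}

\subsection{Volume and Boundary Terms}

For $1\le k\le n$ let $W=\C^{k|k}$. Consider pairs of graded matrices
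$u:W\to V$ and $\tilde u:V\to W$ with $\tilde uu=1$ and with mutually
adjoint ordinary parts. They form a compact supermanifold. Its measure
$du\,d\tilde u\,\delta(\tilde uu-1)$, written $d[u]$, is invariant under
${\rm gl}(V)$ and ${\rm gl}(W)$. It is normalized in Eq.~(\ref{wg})
below. We put
\begin{equation}
Z=u\Lambda\tilde v,\quad \tZ=v\tL\tilde u,\quad
\Lambda=\diag(\sqrt x\,|\sqrt y),\quad \tL=\diag(\sqrt x\,|-\sqrt y),
\label{orbit}
\end{equation}
with $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_k)$, and we write
$\langle F\rangle_k=\int d[u]\,d[v]\,F$. On these orbits
$D=\prod_i(1-x_i)/(1+y_i)$. The terms to be studied are
\begin{equation}
\I_k(t)=\int_{(0,1)^k}\!dx\int_{(0,\infty)^k}\!dy\;\rho_k\,D^M\,\Phi_k ,
\label{Ik}
\end{equation}
where
\begin{equation}
\rho_k=\frac1{k!^2}\det\Bigl[\frac1{x_i+y_j}\Bigr]^2,\qquad
\Phi_k(t;x,y)=\langle Re^{-2tE}\rangle_k .
\end{equation}
For $n=2$, $\I_1$ and $\I_2$ are the terms $\I_W$ and $\I_V$ of GPW,
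whose variables are $\mu_{bi}=1/(1-x_i)$ and $\mu_{fi}=1/(1+y_i)$.

We use the matrix $\mu=(1-\Lambda\tL)^{-1}$, its bosonic entries
$\mu_i=1/(1-x_i)$, and $\mu_*=\max_i\mu_i$. With $B_u=\tilde uBu$,
substitution in (\ref{DER}) gives
\begin{align}
E&=e(u)+e(v)-2\trg(B_u\,\mu\Lambda\,B_v\,\mu\tL),\label{E}\\
e(u)&=\trg\bigl((\mu-1)\tilde uB^2u\bigr)
+\trg\bigl[((\mu-1)B_u)^2\bigr].\nonumber
\end{align}

\subsection{Integration over the Angles}

For a partition $\lambda$ of $d$, let $S^\lambda$ be the irreducible
representation of $S_d$, with character $\chi^\lambda$, dimension
$f^\lambda$ and central idempotent $\Pi_\lambda$. The rank $\rk\lambda$
is the number of diagonal boxes, and $(p_i|q_i)$ are the Frobenius
coordinates \cite{Mac}. The content of the box $(i,j)$ is $j-i$. Let
$h_\lambda=\prod_i(-1)^{q_i}p_i!q_i!$ be the product of the non--zero
contents, and let $[a]_\lambda=\prod(a+\text{content})$ over all boxes.

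We need two published results \cite{BR,Ser}. First,
\[
W^{\otimes d}=\bigoplus_{\rk\lambda\le k}W_\lambda\otimes S^\lambda
\]
with inequivalent irreducible ${\rm gl}(W)$--modules $W_\lambda\ne0$, and
the commutant of ${\rm gl}(W)$ is the image of $\C[S_d]$. Second, for
$\rk\lambda=k$ the graded trace of $\Lambda\tL$ on $W_\lambda$ is
\begin{equation}
s_\lambda(x|y)=\frac{\det[x_i^{p_j}]\,\det[y_i^{q_j}]}{\det[1/(x_i+y_j)]}.
\label{hook}
\end{equation}
This is $\prod_{i,j}(x_i+y_j)$ times two Schur polynomials. It is
non--negative and homogeneous of degree $d$.

For $A\in{\rm End}(V^{\otimes d})$ put
$\hat A=\sum_{\sigma\in S_d}\trg(\sigma^{-1}A)\,\sigma$. The map
$A\mapsto\hat A$ commutes with left and right multiplication by
permutations. Its image is the sum of the blocks of $\C[S_d]$ of rank at
most $n$. Now consider
$\int d[u]\,\tilde u^{\otimes d}Au^{\otimes d}$. By invariance under
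${\rm gl}(V)$ it depends on $A$ only through $\hat A$. By invariance
under ${\rm gl}(W)$ it lies in the image of $\C[S_d]$. As a function of
$A$, it also commutes with multiplication by permutations on both sides.
Hence it equals $\hat A\Omega_d$ with
$\Omega_d=\sum_{\rk\lambda\le k}\omega_\lambda\Pi_\lambda$.

Take $A=A_0\otimes1$. Since $\trg1=0$, we have $\hat A=\hat A_0Y_d$,
where $Y_d=\sum_{i<d}(i\,d)$ is the Jucys--Murphy element. The constraint
$\tilde uu=1$ then gives $Y_d\Omega_d=\Omega_{d-1}$ on $W^{\otimes d}$.
So if $\lambda$, of rank at most $k$, arises from $\nu$ by adding a box
of content $a$, then $a\,\omega_\lambda=\omega_\nu$.

If $\rk\nu<k$, we add boxes up to the next diagonal one and find
$\omega_\nu=0$. All diagrams of rank $k$ arise from the square $(k^k)$
by adding off--diagonal boxes, so $h_\lambda\omega_\lambda$ is the same
for all of them. Moments with unequal numbers of $u$ and $\tilde u$
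vanish by phase invariance. Since polynomials are dense in the smooth
functions, the common value of $h_\lambda\omega_\lambda$ cannot be zero.
We normalize it to one:
\begin{equation}
\int d[u]\,\tilde u^{\otimes d}Au^{\otimes d}=\hat A\,\Omega_d,\qquad
\Omega_d=\sum_{\lambda\vdash d,\ \rk\lambda=k}\frac{\Pi_\lambda}{h_\lambda}.
\label{wg}
\end{equation}
In particular, \emph{every polynomial of degree less than $k^2$ in $u$
has integral zero}. Applying (\ref{wg}) to $u$ and to $v$, we obtain
\begin{equation}
\bigl\langle\trg(AZ^{\otimes d}A'\tZ^{\otimes d})\bigr\rangle_k
=\sum_{\lambda\vdash d,\ \rk\lambda=k}
\chi^\lambda(\hat A\hat A')\,\frac{s_\lambda(x|y)}{h_\lambda^2}.
\label{char}
\end{equation}

The operators that we need have a simple transform. We have
$\trg f(B)=0$, $\trg\kappa_rf(B)=f(b_r)$, and $\kappa_r\kappa_s=0$ for
$r\ne s$. For $A=K\otimes f_{n+1}(B)\otimes\dots\otimes f_d(B)$ it
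follows that
\begin{equation}
\hat A=\sum_{\sigma\in{\cal F}_d}\sigma\prod_{i>n}f_i(b_{r(\sigma,i)}).
\label{hat}
\end{equation}
Here ${\cal F}_d$ is the set of permutations each of whose cycles
contains exactly one of $1,\dots,n$, and $r(\sigma,i)$ is that element in
the cycle of $i$.

\subsection{Two Estimates}

By (\ref{hook}) and (\ref{char}), $\langle F\rangle_k$ vanishes whenever
$x_i=y_j=0$ for some $i,j$. This holds for polynomials $F$, and by
density for smooth $F$. Put $\eta=\min(1,\min_{i,j}(x_i+y_j))$. The mean
value theorem in $\sqrt{x_i},\sqrt{y_j}$ then produces a factor
$\eta^{1/2}$ in $\langle F\rangle_k$. Expanding the determinant gives
$\rho_k\eta^{1/2}\le\sum_{\pi\in S_k}\prod_i(x_i+y_{\pi i})^{-2+1/(2k)}$,
so that
\begin{equation}
\int_{(0,\infty)^k}\rho_k\,\eta^{1/2}\,dy\le C\prod_ix_i^{-1+1/(2k)} .
\label{est1}
\end{equation}

The element $\Gamma_J$ is a product of central elements of the symmetric
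groups of $J$ and of its complement, with eigenvalues $[M/2]_\nu$. Thus
$\Gamma_J\ge0$, and each factor vanishes exactly on the diagrams with
more than $M/2$ rows. A basis tensor that contains one fermionic index
more than $M$ times is therefore annihilated by $\Gamma_J$. It follows
that $R$ has degree at most $2M$ in each $\sqrt{y_j}$.

Fix a finite atlas for $(u,v)$. Let $\|f\|_a$ be the supremum, over
$\mu_*\le a$, of the Grassmann components of $f$ and of its first
derivatives with respect to those $\sqrt{x_i},\sqrt{y_j}$ whose squares
are at most $1/2$. This norm is submultiplicative up to a constant. The
preceding remarks and Eq.~(\ref{E}) give
\begin{equation}
D^M|\langle Rf\rangle_k|\le C\,\|f\|_{\mu_*}\,\mu_*^{-M}\,\eta^{1/2},
\qquad \|E\|_a\le Ca^2 .
\label{est2}
\end{equation}

\section{Positivity}
\label{s3}

\subsection{A Sum of Squares}

For real $\phi$ let $Z_\phi=e^{i\phi B}Ze^{-i\phi B}$, define $\tZ_\phi$
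likewise, and put
\begin{equation}
G_\phi=\frac{\detg(1-Z\tZ)}{\detg(1-Z_\phi\tZ)}
=\detg{}^{-1}\bigl(1+P(e^{-i\phi{\bf B}}-1)\bigr).
\label{G}
\end{equation}
The function $-\ln\detg(1-Z_\phi\tZ_\psi)$ depends only on $\phi-\psi$,
and its mixed derivative at zero is $E$. Hence
$G_\phi G_{-\phi}=\exp(-\phi^2E+O(\phi^4))$. The entries of $P$ have
finite norm $\|\cdot\|_a$, so the second form in (\ref{G}) shows that the
error is uniform in this norm. By (\ref{est2}),
\begin{equation}
\Phi^N_k:=\Bigl\langle R\prod_{j=1}^NG_{\phi_j}\Bigr\rangle_k
\longrightarrow\Phi_k\qquad(N\to\infty).
\label{conv}
\end{equation}
On each region $\mu_*\le a$, the convergence of $\rho_kD^M\Phi_k^N$ is
dominated by the integrable function $C_a\rho_k\eta^{1/2}$.

Let ${\rm Sym}_l$ be the symmetrizer on $l$ factors. For $Y=Z_\phi\tZ$ we
use
\begin{equation}
\detg{}^{-1}(1-zY)=\sum_{l\ge0}z^l\trg({\rm Sym}_l\,Y^{\otimes l}).
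\label{series}
\end{equation}
The left side equals
\[
\det\bigl(1-zY_{ff}-z^2Y_{fb}(1-zY_{bb})^{-1}Y_{bf}\bigr)\big/\det(1-zY_{bb}),
\]
which is holomorphic for $|z|\max x_i<1$. So the series converges at
$z=1$, uniformly on each orbit, however large $y$ is. For
$l=(l_1,\dots,l_N)$ let
\[
A_l=K\otimes\bigotimes_{j=1}^N{\rm Sym}_{l_j}(e^{i\phi_jB})^{\otimes l_j},
\qquad d=n+\sum_jl_j .
\]
The symmetrizers are idempotent and commute with tensor powers of $Z$.
Therefore
\[
R\prod_jG_{\phi_j}=D^N\sum_{J,l}
\trg\bigl(A_lZ^{\otimes d}\,\Gamma_JA_l^\dagger\Gamma_J\,\tZ^{\otimes d}\bigr).
\]
Permutations act unitarily, so the transform of $A_l^\dagger$ is the
adjoint $\hat A_l^*$. Eq.~(\ref{char}) now gives
\begin{equation}
\Phi_k^N=D^N\sum_{\rk\lambda=k}\beta_\lambda\frac{s_\lambda(x|y)}{h_\lambda^2},
\qquad
\beta_\lambda=\sum_{J}\sum_{l:\ d=|\lambda|}
\chi^\lambda(\hat A_l\Gamma_J\hat A_l^*\Gamma_J).
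\label{squares}
\end{equation}
Each term of $\beta_\lambda$ is the squared Hilbert--Schmidt norm of
$\Gamma_J^{1/2}\hat A_l\Gamma_J^{1/2}$ on $S^\lambda$. Hence
$\Phi_k^N\ge0$, and $\Phi_k\ge0$ by (\ref{conv}).

The two factors of $\Gamma_J$ allow $M/2$ rows each, and each symmetrizer
allows one. By the Littlewood--Richardson rule, $\beta_\lambda=0$ if
$\lambda$ has more than $M+N$ rows. The remaining terms are integrated in
Appendix \ref{a1}. The result is
\begin{equation}
\rho_kD^M\Phi_k^N\,dx\,dy=\sum_{\rk\lambda=k}w_\lambda\,\mathbb P_\lambda,
\qquad
w_\lambda=\frac{\beta_\lambda f^\lambda}{|\lambda|!\,[M+N]_\lambda},
\label{mix}
\end{equation}
where $\mathbb P_\lambda$ is the probability measure with density
proportional to $\rho_ks_\lambda D^{M+N}$.

The weights have a direct meaning, derived in Appendix \ref{a2}. Project
$\prod_rS^{(r)}_{a_rc_r}$ onto the matrix elements of the irreducible
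representation $\lambda$ of $\mathrm U(M+N)$. Then $w_\lambda$ is the
mean square modulus of this projection, summed over the channels. In
particular,
\begin{equation}
\sum_\lambda w_\lambda=\overline{g^{(1)}\cdots g^{(n)}}\le M^n .
\label{total}
\end{equation}

\subsection{Large Eigenvalues}

To pass to the limit in (\ref{mix}) we need a bound for large $\mu_*$
that is uniform in $N$. We obtain it in three steps.

First take $n=1$. The phases $\Theta_1$ can then be absorbed in $U$. Let
$S^{[d]}_{ac}$ be the part of $S_{ac}$ of degree $d$ in $U$, with $a,c$
in different leads. Eqs.~(\ref{char}), (\ref{series}) and (\ref{mix})
give
\[
\sum_dz^{d-1}\overline{|S_{ac}^{[d]}|^2}
=\int_0^1\!dx\int_0^\infty\!\frac{dy}{x+y}\,D^M
\Bigl[\frac{(1-x)(1+zy)}{(1-zx)(1+y)}\Bigr]^N .
\]
The bracket is the generating function of a geometric variable plus a
Bernoulli variable. The sum of $N$ copies has $(M+2)$th moment at most
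$C(N\mu_*)^{M+2}$. By Markov's inequality, for $a\ge1$,
\[
\sum_{d>aN}\overline{|S_{ac}^{[d]}|^2}\le
C\iint\frac{dx\,dy}{x+y}\,D^M\min\bigl(1,(\mu_*/a)^{M+2}\bigr)
\le Ca^{-M-1}.
\]

Second, let $n$ be arbitrary. Regard each amplitude as a function of the
overall phase of $U$, and replace it by its de la Vall\'ee Poussin mean
of order $d_0$. This mean is bounded by $3$ and has degree at most
$2d_0$. Its distance in $L^2$ from the amplitude is at most the norm of
the part of degree above $d_0$. The product of the $n$ means has degree
at most $2nd_0$. Its distance from the product of the amplitudes is at
most $n3^{n-1}$ times that norm. Choosing $d_0$ near $aN/(2n)$ gives
\begin{equation}
\sum_{|\lambda|>aN}w_\lambda\le Ca^{-M-1}.
\label{deg}
\end{equation}
For bounded $a$ this already follows from (\ref{total}).

Third, let $a\ge2$ and $z=1-1/a$. The measure $\rho_k\,dx\,dy$ is scale
invariant, and $s_\lambda$ is homogeneous and non--negative. Hence the
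mean of $[D(zx,zy)/D(x,y)]^{M+N}$ under $\mathbb P_\lambda$ is at most
$z^{-|\lambda|}\le4^{|\lambda|/a}$. The ratio in brackets is at least
$1+(\mu_*-1)/a$. For $|\lambda|\le aN/4$ we conclude that
$\mathbb P_\lambda(\mu_*>a+1)\le2^{-N/2}$.

Together with (\ref{total}) and (\ref{deg}), this shows that the measure
(\ref{mix}) gives the region $\mu_*>a+1$ a mass of at most
$Ca^{-M-1}+M^n2^{-N/2}$. By (\ref{conv}), its total mass therefore tends
to $\I_k(t)$. Fatou's lemma gives, uniformly in $t$,
\begin{equation}
\int_{\mu_*>a}\rho_kD^M\Phi_k\,dx\,dy\le Ca^{-M-1}.
\label{tail}
\end{equation}

It remains to add the terms. The integrand of (\ref{I}), continued by
zero for $\|Z_{bb}\|\ge1$, is a Schwartz function. Indeed, the cutoff
dominates all powers of $\|Z_{ff}\|$ and of $(1-\|Z_{bb}\|)^{-1}$. So the
polar formula (\ref{polar}) of Appendix \ref{a1} applies. On each orbit
the cutoff is a constant which increases to one as $\delta\downarrow0$,
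and $R$ vanishes at $Z=0$. Monotone convergence completes the proof of
our first result.

\begin{theorem}
For all $n$, all even $M\ge2$, all real $b_r$ and all $t\ge0$, the
functions $\Phi_k$ are non--negative. Moreover,
\[
\I_k(t)=\lim_{N\to\infty}\sum_{\rk\lambda=k}w_\lambda,\qquad
\sum_{k=1}^n\I_k(t)=\I(t)=\lim_{N\to\infty}\overline{g^{(1)}\cdots g^{(n)}},
\]
where the average is that of the stub model.
\end{theorem}

The first formula describes each term without reference to graded
coordinates.

\section{Behavior for Small $t$}
\label{s4}

In this section $k$ is fixed and $m=m_k=\max(k^2-n,0)$.

\subsection{Vanishing Coefficients}

The source $R$ has degree $n$ in $u$ and degree $n$ in $v$. By (\ref{E}),
the degrees in $u$ and $v$ of each term of $E$ add up to at most two.
Every monomial of $RE^j$ thus has degree at most $n+j$ in $u$ or in $v$.
By (\ref{wg}),
\begin{equation}
\langle RE^j\rangle_k=0\qquad\text{for } j<m .
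\label{vanish}
\end{equation}
The coefficient $\varphi_k(x,y)$ of $t^m$ in $\Phi_k$ is therefore
non--negative, by Theorem 1. We put
\[
c_k=\int\rho_kD^M\varphi_k\,dx\,dy\in[0,\infty].
\]
Fatou's lemma gives $\liminf_{t\to0}t^{-m}\I_k(t)\ge c_k$.

For $\mu_*\le t^{-1/2}$, Taylor's theorem and (\ref{est2}) give
\[
D^M\Phi_k\le Ct^m\mu_*^{2m-M}\eta^{1/2}.
\]
By (\ref{tail}), the remaining region contributes $O(t^{(M+1)/2})$. If
$M\ge2m$, Eq.~(\ref{est1}) and dominated convergence show that $c_k$ is
finite and that $\I_k=c_kt^m+o(t^m)$. If $M<2m$, then $M-2m\le-2$. The
region $\mu_*\le t^{-1/2}$ then contributes at most
$Ct^m\int_0^{1-\sqrt t}(1-x)^{M-2m}dx=O(t^{(M+1)/2})$.

\subsection{The First Non--Vanishing Coefficient}
\label{first}

Let the $b_r$ be distinct, and assume that $M\ge n$ or $k=n$. We show
that the term of lowest degree in the expansion of $\Phi_k$ about $x=y=0$
is $t^m$ times a non--zero polynomial. This implies both $c_k>0$ and
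$\I_k(t)>0$ for all $t>0$. Note that for $M\ge n$, the element $\Gamma_J$
with $|J|=\lfloor n/2\rfloor$ is invertible.

Suppose first that $k^2\le n$. Since $\hat K=1$, the term of degree $n$
is
\[
\sum_J\sum_{\lambda\vdash n,\ \rk\lambda=k}
\chi^\lambda(\Gamma_J^2)\,s_\lambda(x|y)/h_\lambda^2 ,
\]
and it is not zero.

Now let $k^2>n$ and $\lambda=(k^k)$. By (\ref{char}) there is no term of
degree below $k^2$. In degree $k^2$, Eq.~(\ref{vanish}) leaves only the
power $t^m$, with $E$ replaced by its part linear in $(x,y)$. A monomial
containing $e(u)$ then has degree below $k^2$ in $v$ and drops out, and
likewise for $e(v)$. What remains is
\begin{equation}
\frac{(4t)^m}{m!}\sum_J\chi^\lambda(X\Gamma_JX\Gamma_J)
\frac{s_\lambda(x|y)}{h_\lambda^2},\qquad
X=\sum_{\sigma\in{\cal F}_{k^2}}\sigma\prod_{i>n}b_{r(\sigma,i)}=X^* .
\label{lowest}
\end{equation}
For $M\ge n$ it suffices to prove that $X\ne0$ on $S^\lambda$.

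We first compute some character values. Giambelli's formula \cite{Mac}
writes the Schur function of $\lambda$ as $\det[s_{(k-i|k-j)}]$. In terms
of the power sums ${\sf p}_l$, the entry $s_{(p|q)}$ has no constant
term, and its linear term is $(-1)^q{\sf p}_{p+q+1}/(p+q+1)$. The
character on the cycle type $(l_1,l_2,\dots)$ is obtained by applying
$\prod_il_i\,\partial/\partial{\sf p}_{l_i}$ at ${\sf p}=0$. Hence
$\chi^\lambda$ vanishes on permutations with fewer than $k$ cycles, and
\begin{equation}
\sum_{l_1,\dots,l_k}\chi^\lambda(l)\prod_i\zeta_i^{l_i-1}
=\sum_{\tau\in S_k}\det\bigl[\zeta_{\tau i}^{k-i}(-\zeta_{\tau i})^{k-j}\bigr]
=\pm\Delta(\zeta)^2,
\label{vdm}
\end{equation}
where $\Delta$ is the Vandermonde determinant.

Let $\pi\in S_n$ have the $k$ cycles $I_1,\dots,I_k$. There are $m!$
elements $\sigma\in{\cal F}_{k^2}$ in which the cycle of each $r$ has a
prescribed length $1+j_r$, where $\sum j_r=m$. Multiplication by $\pi$
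merges these cycles, so that $\pi\sigma$ has the cycle lengths
$l_i=|I_i|+\sum_{r\in I_i}j_r$. At fixed $l_i$, the sum of
$\prod_{r\in I_i}b_r^{j_r}$ is the divided difference of
$\zeta_i^{l_i-1}$ at the nodes $b_r$, $r\in I_i$. Denote this operation
by $[I_i]$. Then (\ref{vdm}) gives
\begin{equation}
\chi^\lambda(\pi X)=\pm\,m!\;[I_1]\cdots[I_k]\,\Delta(\zeta)^2 .
\label{dd}
\end{equation}

Choose the cycle sizes to be $2k-1,2k-3,\dots,2j+1$, followed by one size
$s$ with $1\le s\le2j-1$, followed by $j-1$ ones. For given $j$, their
total ranges from $k^2-j^2+j$ to $k^2-(j-1)^2+(j-1)$. As $j$ runs from
$k$ to $1$, every $n$ with $k\le n\le k^2$ occurs. Give the cycles of
size one the smallest fields, say $b_1,\dots,b_{j-1}$.

Each of the first $k-j$ divided differences extracts a leading
coefficient, and so removes one variable from $\Delta^2$. We are left
with $\Delta(b_1,\dots,b_{j-1})^2$ times a divided difference of order
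$s-1\le2j-2$ of $\prod_{i<j}(\zeta-b_i)^2$. All its nodes lie to the
right of all the zeros, where the derivatives up to order $2j-2$ are
positive. So (\ref{dd}) is not zero, and $X\ne0$ on $S^\lambda$.

For $k=n$ we can determine $X$ completely. The restriction of $S^\lambda$
to $S_n\times S_m$ is $\bigoplus_{\nu\vdash n}S^\nu\otimes S^{\nu^c}$,
where $\nu^c$ is the complement of $\nu$ in the square. Since $X$
commutes with $S_m$, it acts as $\bigoplus X_\nu\otimes1$. Moreover,
$\chi^\lambda(\pi X)$ equals $\pm m!\Delta(b)^2$ for $\pi=1$. It vanishes
for all other $\pi\in S_n$, because $\pi\sigma$ then has fewer than $n$
cycles. Fourier inversion on $S_n$ yields the non--zero scalars
\begin{equation}
X_\nu=\pm\frac{m!\,f^\nu}{n!\,f^{\nu^c}}\,\Delta(b)^2 .
\label{Xnu}
\end{equation}
On the component $\nu=(n)$ every $\Gamma_J$ is a positive scalar. Thus
(\ref{lowest}) is non--zero for all $M$. We have proved the following.

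\begin{theorem}
Let $1\le k\le n$ and $m=\max(k^2-n,0)$, and let $M\ge2$ be even.

{\rm(a)} The coefficients of $t^j$ in $\Phi_k$ vanish identically for
$j<m$. If $M\ge2m$, then $\I_k(t)=c_kt^m+o(t^m)$ with $c_k<\infty$.
Otherwise $\I_k(t)=O(t^{(M+1)/2})$.

{\rm(b)} Let the $b_r$ be distinct, and let $M\ge n$ or $k=n$. Then
$\I_k(t)>0$ for all $t>0$, and $\liminf_{t\to0}t^{-m}\I_k(t)\ge c_k>0$.
\end{theorem}

\subsection{Few Channels}

Let $k=n\ge2$ and $m=n(n-1)$, and let the $b_r$ be distinct. For small
$M$, eigenvalues $\mu_i$ of order $t^{-1/2}$ make the volume term larger
than $t^m$. To see this we first put $y=0$.

Then $\Lambda=\tL$ is supported on the bosonic subspace $\C^n$. Expanding
the exponential of the last term of (\ref{E}), we obtain ordinary traces:
\begin{equation}
\Phi_n(t;x,0)=\sum_J\sum_{l\ge0}\frac{(4t)^l}{l!}\,{\rm tr}(T_lH_{Jl}T_lH_{Jl}).
\label{y0}
\end{equation}
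Here $H_{Jl}=\Gamma_J\Lambda^{\otimes n}\otimes(\mu\Lambda)^{\otimes l}\ge0$,
and $T_l$ is the purely bosonic block of
\[
\int d[u]\;e^{-2te(u)}\,
(\tilde u^{\otimes n}Ku^{\otimes n})\otimes B_u^{\otimes l}.
\]
The matrix $T_l$ is Hermitian. To check this, expand the exponential. By
(\ref{wg}), each term is a real multiple of a partial graded trace of
$\hat A\Omega_dY'$. The factor $\hat A\Omega_d$ is Hermitian by
(\ref{hat}). The factor $Y'$ is a tensor product of copies of $\mu-1$ and
of $(\mu-1)^{\otimes2}(1\,2)$. It is even and Hermitian, and it acts only
on the traced factors. So the partial trace is Hermitian, and every term
of (\ref{y0}) is a squared Hilbert--Schmidt norm.

We keep one $J$, the term $l=m$, and the diagonal element at the vector
\[
\psi={\sf e}_n^{\otimes n}\otimes{\sf e}_1^{\otimes n}\otimes\dots\otimes
{\sf e}_{n-1}^{\otimes n},
\]
where the ${\sf e}_i$ are the basis vectors of $\C^n$. It is an
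eigenvector of $H_{Jm}$ with eigenvalue
$c\prod_ix_i^{n/2}\prod_{i<n}\mu_i^n$. Let $\lambda=(n^n)$. As
$t\mu_*^2\to0$, the element $(\psi,T_m\psi)$ tends uniformly to
\[
(\psi,X\Omega_{n^2}\psi)=X_{(n)}\,\|\Pi_\lambda\psi\|^2/h_\lambda .
\]
The permutations of $\psi$ span the space of weight $(n,\dots,n)$, on
which $\Pi_\lambda\ne0$. So this limit is not zero, by (\ref{Xnu}). For
sufficiently small $t\mu_*^2$ we conclude that
\begin{equation}
\Phi_n(t;x,0)\ge c\,t^m\prod_{i\le n}x_i^n\prod_{i<n}\mu_i^{2n}.
\label{low}
\end{equation}

We now extend this bound to a set of positive measure. Fix
$0\le j\le n-1$. Put $t=\varepsilon^2$ and $x_i=1-\varepsilon/s_i$ for
$i\le j$. Let $\xi$ collect the variables $s_i>0$, the remaining
$x_i\in(0,1)$, and the $y_i\ge0$. Since $\varepsilon\mu_i=s_i$,
Eq.~(\ref{E}) shows that $\Phi_n$ is analytic in $\varepsilon$ at zero,
locally uniformly in $\xi$, with continuous Taylor coefficients.

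Let $\varepsilon^p\Psi(\xi)$ be the first Taylor term that is not
identically zero. Eq.~(\ref{low}), used at a point with small $s_i$,
implies $p\le2m-2jn$. By Theorem 1, $\Psi\ge0$. Hence $\Psi>0$ on a
compact box of positive measure. We may choose the box so that the $y_i$
are positive and no two variables of the same kind coincide. For small
$\varepsilon$ we have on this box
\[
\Phi_n\ge c\,\varepsilon^{2m-2jn},\quad
\rho_n\ge c\,\varepsilon^{j(j-1)},\quad
D^M\ge c\,\varepsilon^{jM},\quad dx\,dy\ge c\,\varepsilon^j\,d\xi .
\]
The integrand is non--negative elsewhere. Therefore
$\I_n\ge c\,\varepsilon^{2m-j(2n-M-j)}$, and the best choice is
$j=\max(n-M/2,0)$.

\begin{theorem}
Let $n\ge2$, let $M\ge2$ be even, and let the $b_r$ be distinct. For
small $t>0$,
\[
\I_n(t)\ge c\,t^\gamma,\qquad
\gamma=n(n-1)-\tfrac12\max(n-M/2,\,0)^2 .
\]
For $n=M=2$, this and Theorem 2{\rm(a)} give
$c\,t^{3/2}\le\I_2(t)\le C\,t^{3/2}$.
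\end{theorem}

\section{Two Fields and Many Channels}
\label{s5}

We return to $n=2$ and $b=(1,-1)$. Put $t=wM/8$ with $w>0$ fixed, and let
$M\to\infty$. Rescale $Z$ and $\tZ$ by $M^{-1/2}$, which leaves
$\rho_k\,dx\,dy$ unchanged. Let $1_r$ be the projector on the $r$th copy
of $\C^{1|1}$ in $V$. Then $(4/M^2)D^MRe^{-2tE}$ tends to
\[
F=\trg(KZ^{\otimes2}K\tZ^{\otimes2})\,
\exp\Bigl(-(1+w)\trg Z\tZ+w\sum_r\trg(1_rZ1_r\tZ)\Bigr).
\]

The convergence in (\ref{Ik}) is dominated. Indeed, the ordinary part of
$E$ is non--negative, and its nilpotent part occurs only in bounded
powers. The angular averages are thus bounded by $\eta^{1/2}$ times a
fixed polynomial in $\mu_*$ and the rescaled $x,y$, with $\eta$ also
taken in the rescaled variables. For a large fixed $M_0$ and all
$M\ge M_0$, we have
$\mu_*^CD^M\le\prod_ie^{-x_i/2}(1+y_i/M_0)^{-M_0}$.

The flat integral of $F$ factorizes over the four blocks $1_rZ1_s$ and
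equals one. By (\ref{polar}), the limits of $4\I_1/M^2$ and $4\I_2/M^2$
add up to one.

To find the first limit, expand the exponential of the sum over $r$. The
terms have the form (\ref{char}) with
$A=A'=K\otimes1_1^{\otimes l}\otimes1_2^{\otimes l'}$. They are
non--negative and may be integrated one by one. By (\ref{hat}),
$\hat A={\cal C}{\cal C}'$ is the product of the class sums of long
cycles in $S_{l+1}$ and $S_{l'+1}$. With $d=l+l'+2$, Eq.~(\ref{rad})
gives
\begin{equation}
\lim\frac{4\I_1}{M^2}=\sum_{l,l'}\frac{w^{l+l'}}{l!\,l'!\,(1+w)^d}
\sum_{\lambda\vdash d,\ \rk\lambda=1}\frac{f^\lambda}{d!}\,
\chi^\lambda({\cal C}^2{\cal C}'^2).
\label{sum}
\end{equation}

The hook $(p|q)$ with $p+q=l$ is the $q$th exterior power of the standard
representation of $S_{l+1}$. It has dimension $\binom lq$, and ${\cal C}$
acts on it as $(-1)^qp!q!$. The standard representation of $S_d$
restricts to the sum of the two smaller standard representations and a
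trivial one. So $(p|q)\otimes(p'|q')$ occurs once in each of the hooks
with leg length $q+q'$ or $q+q'+1$, and in no other hook. The dimensions
of these two hooks add up to $\binom d{q+q'+1}$.

With $z=w/(1+w)$, the sum (\ref{sum}) is therefore the square of
\begin{align*}
(1-z)\sum_{p,p'}\frac{z^{p+p'}p!\,p'!}{(p+p'+1)!}
&=\int_0^1\frac{(1-z)\,d\tau}{(1-z\tau)(1-z+z\tau)}\\
&=\frac{2(1+w)\ln(1+w)}{w(2+w)} .
\end{align*}

\begin{theorem}
Let $n=2$, $b=(1,-1)$ and $\theta=\ln(1+8t/M)$. As $M\to\infty$ at fixed
$t/M$,
\[
\frac{4\I_1}{M^2}\to\Bigl(\frac\theta{\sinh\theta}\Bigr)^2,\qquad
\frac{4\I_2}{M^2}\to1-\Bigl(\frac\theta{\sinh\theta}\Bigr)^2 .
\]
\end{theorem}

For small $t/M$ the second formula gives $\I_2\approx16t^2/3$. This
agrees with the coefficient $c_V(2,M)$ computed by GPW, which tends to
$16/3$ for large $M$.

\section{Summary and Conclusions}
\label{s6}

For unitary symmetry and ideal leads, the volume and boundary terms of
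the conductance correlation functions are limits of sums of squares. The
$k$th term collects the Young diagrams with $k$ diagonal boxes. Such a
diagram has at least $k^2$ boxes, and the sources supply only $n$ of
them. This is the origin of the exponent $k^2-n$.

For distinct fields and enough channels, as specified in Theorem 2, the
first exponents are:
\begin{center}
\begin{tabular}{c|cccc}
 &$\I_1$&$\I_2$&$\I_3$&$\I_4$\\ \hline
$n=2$&0&2& & \\
$n=3$&0&1&6& \\
$n=4$&0&0&5&12
\end{tabular}
\end{center}
The first row is the observation of GPW. The volume term is delayed more
and more as $n$ grows. The term with two eigenvalues, however, gives two
orders on its own for $n=2$, one for $n=3$, and none for $n\ge4$.

The dominance of the boundary terms has two further limits. For $M<2n$
the volume term appears before the order $t^{n(n-1)}$. For two fields and
many channels it exceeds the boundary term once $t$ is larger than about
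$3.4$ times the correlation scale $M/8$.

For $n=2$ we have the exact order of the volume term at every $M$. For
$n\ge3$ and $M<2n(n-1)$ our upper and lower bounds differ, and we have
not shown that $\gamma$ is the exact exponent.

\section{Appendices}

\subsection{Eigenvalue Integrals and the Polar Formula}
\label{a1}

Let $\lambda\vdash d$ have rank $k$. By (\ref{hook}) and Andr\'eief's
identity, the integral of $\rho_ks_\lambda$ with a weight
$\prod_i\alpha(x_i)\alpha'(y_i)$ is
\[
\det\Bigl[\iint\frac{x^{p_i}y^{q_j}}{x+y}\,\alpha(x)\alpha'(y)\,dx\,dy\Bigr].
\]
Put $\tau=x/(x+y)$. For the weight $e^{-x-y}$ the double integral is
$p!\,q!/(p+q+1)$. For the weight $((1-x)/(1+y))^a$ on $x<1$, with integer
$a>q$, we also put $z=(x+y)/(1+y)$. The double integral becomes
\[
\int_0^1\!\!\int_0^1
\frac{\tau^p(1-\tau)^q\,z^{p+q}(1-z)^a}{(1-z(1-\tau))^{p+q+2}}\,d\tau\,dz
=\frac{p!\,q!}{p+q+1}\,\frac{(a-q-1)!}{(a+p)!}.
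\]
Frobenius' formula reads
$f^\lambda/d!=\det[1/((p_i+q_j+1)p_i!q_j!)]$ \cite{Mac}. Hence
\begin{equation}
\int_{x,y>0}\!\rho_k\frac{s_\lambda}{h_\lambda^2}\,e^{-\sum(x_i+y_i)}
=\frac{f^\lambda}{d!},\qquad
\int_{x<1}\!\rho_k\frac{s_\lambda}{h_\lambda^2}\,D^a
=\frac{f^\lambda}{d!\,[a]_\lambda}.
\label{rad}
\end{equation}
The second formula holds if $\lambda$ has at most $a$ rows.

For every Schwartz function $F$ of $Z,\tZ$ we now have
\begin{equation}
\int dZ\,d\tZ\,F=F(0)+\sum_{k=1}^n\int_{x,y>0}\rho_k\,\langle F\rangle_k\,dx\,dy .
\label{polar}
\end{equation}
Indeed, both sides are continuous on the Schwartz space, the right side
by the argument leading to (\ref{est1}). So it suffices to take a
polynomial times $e^{-\trg Z\tZ}$. If the degrees in $Z$ and $\tZ$
differ, both sides vanish. The other polynomials are spanned by the
$\trg(AZ^{\otimes d}A'\tZ^{\otimes d})$. For these, (\ref{char}) and
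(\ref{rad}) turn the right side into
\[
\sum_\lambda\frac{f^\lambda}{d!}\chi^\lambda(\hat A\hat A')
=\sum_\sigma\trg(\sigma A)\trg(\sigma^{-1}A').
\]
By Wick's theorem this is the left side.

\subsection{The Average in the Stub Model}
\label{a2}

Write $g^{(1)}\cdots g^{(n)}$ as a sum of $|\prod_rS^{(r)}_{a_rc_r}|^2$,
and let $J$ be the set of those $r$ for which $a_r$ lies in the first
lead. Expand (\ref{stub}) in paths through the stub. Let ${\cal S}_l$ be
the part of the product in which the $j$th stub channel is visited $l_j$
times in all.

Different ${\cal S}_l$ are orthogonal, since they transform differently
under phase changes of the rows of $U$. To justify Parseval's identity,
multiply the $\Theta_r$ by $z<1$. The series then converges uniformly and
the amplitudes remain bounded by one, so we may let $z\to1$.

Number the visits $n+1,\dots,d$. Let ${\sf e}_a$ be the basis tensor with
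indices $a_1,\dots,a_n$, followed by the visited stub channels, and
define ${\sf e}_c$ likewise. A set of $n$ paths with numbered visits is
an element of ${\cal F}_d$, and its phase is the one in (\ref{hat}).
Therefore
\[
{\cal S}_l=\frac1{\prod_jl_j!}\,
({\sf e}_a,\hat A_l\,U^{\otimes d}\,{\sf e}_c).
\]
Replacing $\hat A_l$ by $\hat A_l\Pi_\lambda$ projects ${\cal S}_l$ onto
the representation $\lambda$.

Weingarten's formula \cite{CS} states that
\[
\overline{({\sf e}_a,\sigma U^{\otimes d}{\sf e}_c)\,
({\sf e}_a,\sigma'U^{\otimes d}{\sf e}_c)^*}
=\sum_{\pi,\pi'}\sum_\lambda
\frac{f^\lambda\,\chi^\lambda(\sigma\pi'\sigma'^{-1}\pi)}{d!\,[M+N]_\lambda}.
\]
Here $\pi$ and $\pi'$ run over the stabilizers of ${\sf e}_a$ and
${\sf e}_c$, and $\lambda\vdash d$ has at most $M+N$ rows. After
summation over the lead channels at fixed $J$, the sum of the elements of
each stabilizer becomes $\Gamma_J\prod_jl_j!\,{\rm Sym}_{l_j}$. The
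symmetrizers are absorbed by $\hat A_l$, and the factorials cancel. The
projection onto $\lambda$ thus contributes
\[
\frac{f^\lambda}{d!\,[M+N]_\lambda}\,
\chi^\lambda(\hat A_l\Gamma_J\hat A_l^*\Gamma_J).
\]
The sum over $J$ and $l$ is $w_\lambda$, as asserted in Section \ref{s3}.

\end{document}
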